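\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\def\bB{\mathbf{B}} \def\bH{\mathbf{H}} \def\bM{\mathbf{M}}
\def\bP{\mathbf{P}} \def\bS{\mathbf{S}} \def\bU{\mathbf{U}}
\def\bW{\mathbf{W}} \def\bX{\mathbf{X}} \def\bY{\mathbf{Y}}
\def\bb{\mathbf{b}} \def\bw{\mathbf{w}} \def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\cH{\check{\mathbf{H}}} \def\cS{\check{\mathbf{S}}}
\def\cx{\check{\mathbf{x}}} \def\cy{\check{\mathbf{y}}}
\def\hH{\widehat{\mathbf{H}}}
\def\clH{\mathcal{H}} \def\clS{\mathcal{S}} \def\clV{\mathcal{V}}
\def\F{\mathsf{F}} \def\T{\mathsf{T}} \def\snr{\mathsf{snr}}
\def\alg{\texttt{AltMin}}

\title{A Short Proof of Signal Recovery from\\ Unlabeled Ordered Samples}
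\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the recovery guarantees of Haghighatshoar and Caire for \textit{Unlabeled Ordered Sampling} (UOS), where one observes an unknown subsequence of a known list of linear measurements. Their analysis of Alternating Minimization computes the lower envelope of a set-valued map and studies its fixed points. We replace it by a linear recursion for one number, the distance from the target to the subspace defined by the current labels. The recursion follows from two elementary inequalities and covers the noiseless and the noisy case together. It also gives a geometric rate and lowers the limiting residual from three times the noise radius to twice that radius. A single net argument supplies both of the \textit{Restricted Isometry Properties} (RIP) on which the guarantees rest.
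\end{abstract}

\begin{IEEEkeywords}
Unlabeled Sensing, Restricted Isometry Property, Alternating Minimization.
\end{IEEEkeywords}

\section{Introduction}
Linear regression presumes that each observation can be matched with the row of the measurement matrix that produced it. In \textit{unlabeled sensing} this information is lost, and a signal $\cy\in\mathbb{R}^k$ has to be estimated from
\begin{align}\label{model}
\cx=\cS\bB\cy+\bw,
\end{align}
where the $n\times k$ matrix $\bB$ is known, the $m\times n$ selection matrix $\cS$ is unknown, and $\bw$ is noise. In \cite{UHV}, it was shown that $2k$ noiseless generic measurements determine the signal. Uniqueness results for more general transformations were obtained in \cite{Dok,TP}, and an alternating algorithm for local permutations was proposed in \cite{ATA}.

Haghighatshoar and Caire \cite{HC} studied UOS, the case in which $\cS$ keeps the order of the samples, as a deletion channel does. They introduced a relaxed RIP, established it for Gaussian matrices, and derived three theorems: stability of least squares \cite[Thm.~1]{HC}, and convergence of an Alternating Minimization algorithm (\alg) without and with noise \cite[Thms.~6 and 7]{HC}. The last two rest on five propositions and six lemmas about a set-valued map, its lower envelope, and the roots of a trigonometric equation. We know of no shorter proof in the later literature.

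A related line of work concerns low-rank matrix sensing. Jain, Netrapalli, and Sanghavi \cite{JNS} showed that a least-squares update equals an orthogonal projection up to an error proportional to the sine of the current angle to the target; see \cite{LWB} for sparse factors. The rank-one argument of \cite{JNS} assumes two unconstrained factors, no noise, and an RIP constant of at most $\frac1{100}$ on all rank-two matrices. In UOS, one factor is discrete, the constant may approach $\frac13$, and the isometry may fail near the target.

\subsection{Contribution}
We prove all three theorems of \cite{HC} and its two Gaussian RIP bounds, without using any result of that paper. The main simplification is in Section~\ref{sec:perf}, where the analysis of \alg\ is reduced to two lemmas and an induction. The first lemma adapts the idea of \cite{JNS} by means of the polarization argument of \cite[Lemma~2.1]{Can}, with test points placed where the isometry is available. The second compares the new labels with the true ones, as in \cite{HC}, but retains only a distance to a subspace. The half-angle identity then makes the recursion linear, so that no envelope or fixed point has to be found.

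The Gaussian bounds follow from the usual concentration and net scheme \cite{BDDW,Ver}, applied in a norm that absorbs the relaxation. The proof of Theorem~\ref{thm:ls} was already short in \cite{HC}, and we only condense it. Section~\ref{sec:disc} discusses a misprinted sign in \cite{HC} and the exact hypothesis used there.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\otimes$ for the Kronecker product. Matrices carry the trace inner product. Results of \cite{HC} are numbered as in its arXiv version.

\section{Statement of the Problem}
Let $\clS$ be the set of the $\binom nm$ matrices that extract $m$ of $n$ coordinates in increasing order. For $\bS,\bS'\in\clS$, let $\nu_{\bS,\bS'}=\langle\bS,\bS'\rangle/m\in[0,1]$ be the fraction of rows in which they agree. Following \cite{HC}, we set
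\begin{align*}
\clH=\{\by^\T\otimes\bS:\ \by\in\mathbb{R}^k,\ \bS\in\clS\},\qquad \bb={\rm vec}(\bB).
\end{align*}
For $\bH=\by^\T\otimes\bS$ and $\bH'={\by'}^\T\otimes\bS'$, we have
\begin{align}\label{basic}
\bH\bb=\bS\bB\by,\qquad
\langle\bH,\bH'\rangle=m\,\nu_{\bS,\bS'}\langle\by,\by'\rangle,\qquad
\|\bH\|_{\rm op}=\|\by\|.
\end{align}
Thus \eqref{model} reads $\cx=\cH\bb+\bw$ with $\cH=\cy^\T\otimes\cS$. We assume $\cy\ne0$ and set $\snr=\|\cH\bb\|^2/\|\bw\|^2$. Since $\cy$ and $\bw$ can be rescaled by a common factor, we normalize
\begin{align*}
\|\cH\|_\F=\sqrt m\,\|\cy\|=1.
\end{align*}
All errors below are therefore relative errors.

\section{Restricted Isometry Property}
\subsection{Basic Setup}
We call an $m\times nk$ matrix $\bM$ \textit{$\delta$-preserved} if
\begin{align*}
(1-\delta)\|\bM\|_\F^2\le\|\bM\bb\|^2\le(1+\delta)\|\bM\|_\F^2 .
\end{align*}

\begin{definition}[RIP and R-RIP, from \cite{HC}]
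Let $\epsilon,\delta\in(0,1)$ and $\mu>0$. The matrix $\bB$ satisfies RIP$(\epsilon)$ if every $\bH\in\clH$ is $\epsilon$-preserved. It satisfies R-RIP$(\delta,\mu)$ if $\bH-\bH'$ is $\delta$-preserved whenever $\bH,\bH'\in\clH$ and $\|\bH-\bH'\|_\F\ge\mu\max\{\|\bH\|_\F,\|\bH'\|_\F\}$. \hfill$\lozenge$
\end{definition}

\begin{proposition}\label{prop:gauss}
If $\bB$ has i.i.d.\ $\mathsf N(0,1)$ entries, then R-RIP$(\delta,\mu)$ fails with probability less than
$2\cdot3^k\binom nm e^{-m\delta^2\mu^2/2048}$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

Since $3\le1+\frac2\delta$, this implies the bound $2(1+\frac2\delta)^{2k}\binom nm^2e^{-cm\delta^2\mu^2}$ of \cite[Prop.~2]{HC}. Taking $\bH'=0$ shows that R-RIP$(\epsilon,1)$ implies RIP$(\epsilon)$, so the bound $2(1+\frac2\epsilon)^k\binom nm e^{-cm\epsilon^2}$ of \cite[Prop.~1]{HC} follows as well.

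\subsection{Guarantee for Signal Recovery}
A minimizer of $\|\bH\bb-\cx\|$ over $\clH$ satisfies the hypothesis of the next theorem with $\eta=1$.

\begin{theorem}[Theorem 1 and Remark 2 of \cite{HC}]\label{thm:ls}
Let $\bB$ satisfy RIP$(\epsilon)$ and R-RIP$(\delta,\mu)$, where $\epsilon\le\delta<\frac12$ as in \cite{HC}. Let $\hH\in\clH$ satisfy $\|\hH\bb-\cx\|\le\eta\|\bw\|$, and set $\kappa=(\eta+1)/\sqrt\snr$. Then
\begin{align*}
\|\hH-\cH\|_\F\le\max\Big\{\mu\sqrt{\tfrac{1+\epsilon}{1-\epsilon}}\,(1+\kappa),\ \frac{\kappa}{\sqrt{1-2\delta}}\Big\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
We have $\|(\hH-\cH)\bb\|\le(\eta+1)\|\bw\|=\kappa\|\cH\bb\|\le\kappa\sqrt{1+\epsilon}$. Hence $\sqrt{1-\epsilon}\,\|\hH\|_\F\le\|\hH\bb\|\le(1+\kappa)\sqrt{1+\epsilon}$. By R-RIP,
\begin{align*}
\|\hH-\cH\|_\F\le\max\Big\{\mu,\ \mu\|\hH\|_\F,\ \frac{\|(\hH-\cH)\bb\|}{\sqrt{1-\delta}}\Big\}.
\end{align*}
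It remains to insert the two bounds and use $(1+\epsilon)(1-2\delta)\le1-\delta$.
\end{IEEEproof}

\section{Recovery Algorithm}
Starting from $\bS^1\in\clS$, \alg\ repeats the updates
\begin{align*}
\by^t\in\operatorname*{arg\,min}_{\by\in\mathbb{R}^k}\|\bS^t\bB\by-\cx\|,\qquad
\bS^{t+1}\in\operatorname*{arg\,min}_{\bS\in\clS}\|\bS\bB\by^t-\cx\|.
\end{align*}
The first is a least-squares problem, and the second is solved in \cite{HC} by dynamic programming. Ties may be broken arbitrarily. We write $\bH^t={\by^t}^\T\otimes\bS^t$ and
\begin{align*}
\nu_t=\nu_{\bS^t,\cS},\qquad s_t=\sqrt{1-\nu_t^2},\qquad
e_t=\frac{\|\by^t-\cy\|}{\|\cy\|}.
\end{align*}
By \eqref{basic}, $e_t=\|(\by^t-\cy)^\T\otimes\bS\|_\F$ for every $\bS\in\clS$.

\section{Performance Analysis}\label{sec:perf}
\subsection{Basic Setup}
The whole section uses a single assumption, with parameters $\delta\in(0,1)$ and $r\ge0$.

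\begin{condition}\label{cond}
The matrix $\bH-\cH$ is $\delta$-preserved for every $\bH\in\clH$ with $\|\bH-\cH\|_\F\ge r$. \hfill$\lozenge$
\end{condition}

The case $r=0$ is the hypothesis used to prove \cite[Thms.~6 and 7]{HC} (see Section~\ref{sec:disc}). R-RIP$(\delta,\mu)$ with $\mu<1$ gives Condition~\ref{cond} with $r=\frac\mu{1-\mu}$: if $d=\|\bH-\cH\|_\F\ge r$, then $d\ge\mu(1+d)\ge\mu\max\{\|\bH\|_\F,1\}$.

Applying Condition~\ref{cond} to $\lambda\bH$ and letting $\lambda\to\infty$ shows that every $\bH\in\clH$ is itself $\delta$-preserved. We keep the parameters $\varsigma,\varrho$ of \cite{HC} and add a third:
\begin{align*}
\varsigma=\sqrt{\frac{1+\delta}{1-\delta}},\qquad
\varrho=\frac{2\|\bw\|}{\sqrt{1-\delta}},\qquad
\gamma=\frac\delta{1-\delta}.
\end{align*}
Note that $\varsigma=\sqrt{1+2\gamma}\le1+\gamma$.

The iterate $\bH^t$ lies in the linear subspace $\clV_t=\{\by^\T\otimes\bS^t:\by\in\mathbb{R}^k\}\subseteq\clH$. By \eqref{basic}, the orthogonal projection of $\cH$ onto $\clV_t$ is $\nu_t\,\cy^\T\otimes\bS^t$, which has norm $\nu_t$. Hence $s_t$ is the distance from $\cH$ to $\clV_t$, and
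\begin{align}\label{dist}
s_t\le\|\bH^t-\cH\|_\F .
\end{align}

\subsection{The Two Updates}
\begin{lemma}[Signal update]\label{lem:y}
If $a\ge\max\{s_t,r\}$, then $e_t\le1-\nu_t+\gamma a+\varrho/2$. \hfill$\square$
\end{lemma}
\begin{IEEEproof}
Let $\bP=\nu_t\,\cy^\T\otimes\bS^t$ and write
\begin{align*}
\cH=\bP+\bW,\qquad \bH^t=\bP+u\bU,
\end{align*}
where $\bW\perp\clV_t$ has norm $s_t$, where $\bU\in\clV_t$ has norm $1$, and where $u\ge0$. The two points $\bP\mp a\bU$ belong to $\clH$, and their squared distance to $\cH$ is $s_t^2+a^2\ge r^2$. Condition~\ref{cond} therefore gives
\begin{align*}
4a\langle\bU\bb,\bW\bb\rangle=\|(\bW+a\bU)\bb\|^2-\|(\bW-a\bU)\bb\|^2\le2\delta(s_t^2+a^2)\le4\delta a^2 .
\end{align*}
Thus $\langle\bU\bb,\bW\bb\rangle\le\delta a$, which also holds for $a=0$ because then $\bW=0$. The least-squares residual $\cx-\bH^t\bb=\bW\bb+\bw-u\bU\bb$ is orthogonal to $\bU\bb$. Since $\|\bU\bb\|^2\ge1-\delta$, we obtain
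\begin{align*}
u=\frac{\langle\bU\bb,\bW\bb\rangle+\langle\bU\bb,\bw\rangle}{\|\bU\bb\|^2}
\le\frac{\delta a}{1-\delta}+\frac{\|\bw\|}{\sqrt{1-\delta}}=\gamma a+\frac\varrho2 .
\end{align*}
Finally, $e_t=\|\bH^t-\cy^\T\otimes\bS^t\|_\F\le u+(1-\nu_t)$ by the triangle inequality.
\end{IEEEproof}

\begin{lemma}[Selection update]\label{lem:S}
We have
\begin{align}
\|\bH^{t+1}\bb-\cx\|&\le\sqrt{1+\delta}\,e_t+\|\bw\|,\label{res}\\
\|\bH^{t+1}-\cH\|_\F&\le\max\{r,\ \varsigma e_t+\varrho\}.\label{next}
\end{align}
\end{lemma}
\begin{IEEEproof}
The optimality of $\by^{t+1}$ and then of $\bS^{t+1}$ gives
\begin{align*}
\|\bH^{t+1}\bb-\cx\|\le\|\bS^{t+1}\bB\by^t-\cx\|\le\|\cS\bB\by^t-\cx\|=\|\cS\bB(\by^t-\cy)-\bw\|.
\end{align*}
This proves \eqref{res}, because $(\by^t-\cy)^\T\otimes\cS\in\clH$ is $\delta$-preserved. If $\|\bH^{t+1}-\cH\|_\F\ge r$, Condition~\ref{cond} yields $\sqrt{1-\delta}\,\|\bH^{t+1}-\cH\|_\F\le\|\bH^{t+1}\bb-\cx\|+\|\bw\|$, and \eqref{next} follows from \eqref{res}.
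\end{IEEEproof}

\subsection{Full Iteration}
\begin{proposition}[Contraction]\label{prop:con}
Assume Condition~\ref{cond}, let $\nu_1\ge\nu'>0$, and set $\tau=\sqrt{\frac{1-\nu'}{1+\nu'}}$. Suppose that
\begin{align}\label{hyp}
q:=\varsigma(\tau+\gamma)<1,\qquad
R:=\max\Big\{r,\frac{2\varrho}{1-q}\Big\}\le\sqrt{1-\nu'^2}.
\end{align}
Then $s_{t+1}\le\|\bH^{t+1}-\cH\|_\F\le R+q^t$ for all $t\ge1$. \hfill$\square$
\end{proposition}
\begin{IEEEproof}
Since $q<1$, we have $\gamma<1$ and $\varsigma<2$. Define $a_1=\sqrt{1-\nu'^2}$ and $a_{t+1}=qa_t+(1-q)R$, so that $R\le a_t\le a_1$ and $a_{t+1}\le R+q^t$. Suppose that $s_t\le a_t$, which holds for $t=1$. Then $\nu_t\ge\nu'$, and the half-angle identity gives
\begin{align*}
1-\nu_t=s_t\sqrt{\frac{1-\nu_t}{1+\nu_t}}\le\tau a_t .
\end{align*}
Lemma~\ref{lem:y} with $a=a_t$ now yields $e_t\le(\tau+\gamma)a_t+\varrho/2$. By \eqref{dist} and \eqref{next},
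\begin{align*}
s_{t+1}\le\|\bH^{t+1}-\cH\|_\F\le\max\{r,\ qa_t+2\varrho\}\le a_{t+1},
\end{align*}
which closes the induction.
\end{IEEEproof}

\subsection{Convergence of Alternating Minimization}
The noiseless threshold of \cite[Sec.~V-G]{HC} is
\begin{align}\label{numin}
\nu_{\min}=\cos2\beta=\frac{1-\tan^2\beta}{1+\tan^2\beta},\qquad \tan\beta=1-\sqrt{\varsigma^2-1}.
\end{align}

\begin{theorem}[Noiseless case; Theorem 6 of \cite{HC}]\label{thm:nl}
Let $\bw=0$, and let Condition~\ref{cond} hold with $r=0$ and $\delta\in(0,\frac13)$. If $\nu_1>\nu_{\min}$, then $(\bS^t,\by^t)=(\cS,\cy)$ for all large $t$. In particular, $\|\by^t-\cy\|\to0$. \hfill$\square$
\end{theorem}
\begin{IEEEproof}
Take $\nu'=\nu_1$, so that $\nu_1=\frac{1-\tau^2}{1+\tau^2}$. Since $2\gamma<1$, the hypothesis gives $\tau<\tan\beta=1-\sqrt{2\gamma}\le1-2\gamma$. Hence $q<(1+\gamma)(1-\gamma)<1$ and $R=0$. By Proposition~\ref{prop:con}, $1-\nu_{t+1}\le s_{t+1}^2\le q^{2t}$. As soon as $q^{2t}<\frac1m$, this forces $\bS^{t+1}=\cS$, and Lemma~\ref{lem:y} with $a=0$ gives $\by^{t+1}=\cy$.
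\end{IEEEproof}

The next result is stated in \cite{HC} with the constant $3$.

\begin{theorem}[Noisy case; Theorem 7 of \cite{HC}]\label{thm:ny}
Fix $\nu'>0$. Let $\bw\ne0$ and $\nu_1\ge\nu'$, and let Condition~\ref{cond} hold with $r=0$ or, more generally, with $r\le2\varrho$. Then, uniformly over all such instances,
\begin{align*}
\limsup_{(\varsigma,\varrho)\to(1,0)}\ \limsup_{t\to\infty}\frac{\|\bS^t\bB\by^t-\cx\|}{\|\bw\|}\le2 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
We may decrease $\nu'$, so assume $\nu'<1$. As $(\varsigma,\varrho)\to(1,0)$, we have $\gamma\to0$, $q\to\tau<1$, and $R=\frac{2\varrho}{1-q}\to0$. Thus \eqref{hyp} eventually holds, and then $s_t\le R+q^{t-1}$. Lemma~\ref{lem:y} with $a=R+q^{t-1}$ and the inequality $1-\nu_t\le s_t^2$ give $\limsup_t e_t\le(R+\gamma)R+\varrho/2$. Inserting this in \eqref{res} and using $\sqrt{1+\delta}\,\varrho=2\varsigma\|\bw\|$, we obtain
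\begin{align*}
\limsup_{t\to\infty}\frac{\|\bS^t\bB\by^t-\cx\|}{\|\bw\|}\le1+\varsigma+\frac{4\varsigma(R+\gamma)}{1-q}.
\end{align*}
The right side depends only on $(\nu',\varsigma,\varrho)$ and tends to $2$.
\end{IEEEproof}

\section{Discussion and Further Remarks}\label{sec:disc}
This section compares our statements with those of \cite{HC}. None of it is used in the proofs above.

\textit{The hypothesis.} In \cite[Sec.~V-C]{HC}, the isometry is applied to $\bH-\cH$ at an arbitrary pair $(\bS,\by)$, and the resulting bounds are minimized over $\by$ and over $\bS$. This is Condition~\ref{cond} with $r=0$. The preceding subsection there announces it only for the iterates $\bH^t$, but under that reading exact convergence is false, even with R-RIP (Example~\ref{ex:iter} in Appendix~\ref{app:ex}). Under R-RIP alone, \cite{HC} claims recovery up to a relative precision of about $2\mu$. Proposition~\ref{prop:con} makes this precise, since $r=\frac\mu{1-\mu}\le2\mu$ for $\mu\le\frac12$.

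\textit{The threshold.} Expanding \eqref{numin} gives
\begin{align*}
\nu_{\min}=\frac{1-\varsigma^2+2\sqrt{\varsigma^2-1}}{1+\varsigma^2-2\sqrt{\varsigma^2-1}} .
\end{align*}
In \cite{HC}, this last expression is misprinted with a plus sign before the root in the denominator. The misprinted value tends to $\frac15$ as $\delta\to\frac13$. It cannot be a valid threshold, because Example~\ref{ex:thr} excludes every threshold below $\frac\delta{1+\delta}$. For small $\delta$, we have $\nu_{\min}\sim\sqrt{2\delta}$, whereas the proof of Theorem~\ref{thm:nl} needs only $q<1$, that is, $\nu_1>2\delta+O(\delta^2)$. The same example shows that this order is optimal.

\textit{The evolution equation.} For $r=0$ and $\varrho>0$, \cite[Prop.~7]{HC} states that $\nu_1>\nu_-$ implies $\liminf_t\nu_t\ge\nu_+$, where $0<\nu_-<\nu_+<1$ solve
\begin{align*}
(\varsigma s+\varrho)^2-s^2=(s+\nu-1)^2,\qquad s=\sqrt{1-\nu^2}.
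\end{align*}
This also follows from our two lemmas. They give $s_{t+1}\le\Phi(s_t)$ for the increasing convex function $\Phi(s)=\varsigma(1-\sqrt{1-s^2}+\gamma s+\varrho/2)+\varrho$. At either solution, set $\lambda=\varrho/s$ and $\tau=(1-\nu)/s\in(0,1)$. Then
\begin{align}\label{root}
1-\tau>(1-\tau)^2=(\varsigma+\lambda)^2-1\ge2\gamma+2\lambda,
\end{align}
so $\Phi(s)/s=\varsigma(\tau+\gamma+\lambda/2)+\lambda<\varsigma(1-\gamma)\le1$. By convexity, there is a $\theta<1$ with $\Phi(s)\le\theta s$ between the two solutions. Hence $s_t$ falls below $\sqrt{1-\nu_+^2}$, and it stays there because $\Phi$ is increasing.

The last step in the proof of \cite[Thm.~7]{HC} discards the term $\sqrt{1-\nu_+^2}/\|\bw\|$ in the limit. That term exceeds $4$, since \eqref{root} forces $\lambda<\frac12$. Theorem~\ref{thm:ny} shows that the conclusion drawn there is nevertheless true.

\section{Conclusion}
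In this paper, we showed that the convergence theorems for \alg\ in UOS follow from one linear recursion for the distance between the target and the current subspace. The argument treats the noise and the relaxation of the RIP together, and it improves the admissible initialization and the limiting residual. As in \cite{HC}, the initialization is assumed to be given.

\appendices

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
We use one standard fact \cite[Lemmas~5.2 and 5.4]{Ver}: the unit sphere of a $D$-dimensional Euclidean space contains a set $\mathcal N$ of at most $9^D$ points (a $\frac14$-net) such that every quadratic form $Q$ satisfies $|Q|\le2\max_{\mathcal N}|Q|$ on that sphere.

Fix $\bS,\bS'\in\clS$. For $\bz=(\by,\by')\in\mathbb{R}^{2k}$, let $\bM=\by^\T\otimes\bS-{\by'}^\T\otimes\bS'$ and define
\begin{align*}
Q(\bz)=\|\bM\bb\|^2-\|\bM\|_\F^2,\qquad
N(\bz)^2=\|\bM\|_\F^2+\tfrac12m\mu^2\big(\|\by\|^2+\|\by'\|^2\big).
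\end{align*}
Then $Q$ is a quadratic form and $N$ is a Euclidean norm. The pairs that appear in R-RIP satisfy $N(\bz)^2\le2\|\bM\|_\F^2$. It therefore suffices to have $|Q|\le\frac\delta2N^2$, and for this it suffices that $|Q|\le\frac\delta4$ on the net of the unit sphere of $N$.

Fix $\bz$ with $N(\bz)=1$. The eigenvalues $\lambda_i\ge0$ of $\bM\bM^\T$ satisfy $\sum_i\lambda_i\le1$ and, by \eqref{basic},
\begin{align*}
\lambda_i\le(\|\by\|+\|\by'\|)^2\le\Lambda:=\frac4{m\mu^2}.
\end{align*}
In particular, $\sum_i\lambda_i^2\le\Lambda$. The variable $Q(\bz)$ has the law of $\sum_i\lambda_i(g_i^2-1)$ with independent $g_i\sim\mathsf N(0,1)$, and $\log\mathbb{E}\,e^{x(g_i^2-1)}=-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le\frac14$. Markov's inequality for $e^{\pm\theta Q(\bz)}$ with $\theta=\frac\delta{16\Lambda}$ gives
\begin{align*}
\mathbb{P}\big[|Q(\bz)|>\tfrac\delta4\big]\le2e^{-\theta\delta/4+2\theta^2\Lambda}=2e^{-m\delta^2\mu^2/512}.
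\end{align*}
By the union bound over $\bS$, $\bS'$, and the net, the failure probability satisfies $p\le2\cdot81^k\binom nm^2e^{-m\delta^2\mu^2/512}$. The claim follows from $p\le p^{1/4}$.

\section{Two Examples}\label{app:ex}
These examples support the remarks of Section~\ref{sec:disc}. In both, we drop the normalization and take $k=1$, $n=m+1$, $\cy=1$, and $\bw=0$. Let $\bS_j$ delete the $j$-th entry and let $\cS=\bS_n$. Row $l$ of any selection picks $b_l$ or $b_{l+1}$, and $\nu_{\bS_i,\bS_j}=1-|i-j|/m$.

\begin{example}[Isometry at the iterates is not enough]\label{ex:iter}
Let $L$ be a large integer, $m=L^4$, and $\lambda=1+\frac1L$. Let the first $m-L$ entries of $\bb$ alternate between $\pm1/\sqrt2$ and end with a negative one. Let the other entries be $h_1,\dots,h_{L+1}>0$, with $h_{l+1}=\lambda h_l$ and $\sum_{l\le L}h_l^2=\frac{m-L}2$.

In $\langle\bS_i\bb,\bS_j\bb\rangle$, the first $m-L$ rows contribute $\frac m2-|i-j|+o(m)$ and the last $L$ rows contribute $\frac m2+o(m)$, uniformly in $i,j$. Hence $\langle\bH\bb,\bH'\bb\rangle=\langle\bH,\bH'\rangle+o(1)\|\bH\|_\F\|\bH'\|_\F$ on $\clH$. For any fixed $\delta$ and $\mu$, R-RIP$(\delta,\mu)$ therefore holds when $L$ is large.

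Let $\bS^1$ delete $h_1$, so that $\nu_1=1-L^{-3}$. Then $\by^1=y:=\frac{1+\lambda}{1+\lambda^2}\in(0,1)$ and $\lambda y-1=(1-y)/\lambda$. So $b_{l+1}$ is the strictly better choice in each of the last $L$ rows. In the other rows $b_l$ is strictly better, because $b_{l+1}$ has the opposite sign. Thus \alg\ stays at $(\bS^1,y)$ forever, although $y\ne1$. Yet
\begin{align*}
\|(\bH^1-\cH)\bb\|^2=\tfrac{m-L}2(1+\lambda^{-2})(1-y)^2,\qquad
\|\bH^1-\cH\|_\F^2=m(1-y)^2+2Ly
\end{align*}
are both asymptotic to $L^2/4$, so every $\bH^t-\cH$ is $\delta$-preserved when $L$ is large. \hfill$\lozenge$
\end{example}

\begin{example}[A lower bound on the threshold]\label{ex:thr}
Fix $0<\delta_0<\delta<1$ and let $\bb=(u,-v,u,-v,\dots)$, where $u,v>0$, $u^2+v^2=2$, and $uv=\delta_0$. Then $\|\bS_j\bb\|^2=m+O(1)$. For $i\ne j$, the matrices $\bX=\bS_i-\bS_j$ and $\bY=\bS_i+\bS_j$ are orthogonal, with $2\le\|\bX\|_\F^2\le2m\le\|\bY\|_\F^2$ and
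\begin{align*}
\|\bX\bb\|^2=(1+\delta_0)\|\bX\|_\F^2,\quad
\|\bY\bb\|^2=\|\bY\|_\F^2-\delta_0\|\bX\|_\F^2+O(1),\quad
\langle\bX\bb,\bY\bb\rangle=O(1).
\end{align*}
For large $m$, every combination of $\bX$ and $\bY$ is thus $\delta$-preserved, and Condition~\ref{cond} holds with $r=0$. Moreover,
\begin{align*}
\langle\bS\bb,\cx\rangle/m=(1+\delta_0)\,\nu_{\bS,\cS}-\delta_0+O(1/m).
\end{align*}
Fix $0<\bar\nu<\frac{\delta_0}{1+\delta_0}$. If $\nu_t\le\bar\nu$, then $\by^t$ is negative, bounded, and bounded away from $0$. The selection update then minimizes the last display up to $O(1/m)$, which gives $\nu_{t+1}=O(1/m)\le\bar\nu$. For large $m$, every start with $\nu_1\le\bar\nu$ therefore keeps $\by^t<0$ forever. Letting $\delta_0\uparrow\delta$ excludes all thresholds below $\frac\delta{1+\delta}$. \hfill$\lozenge$
\end{example}

\end{document}
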